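# Learning POMDP Observability Partitions Without Learning the States

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shaw, Manderson, Kessens and Roy showed that a discrete POMDP can be recovered up to a partition of its states, where the states in a block share their observation distributions. Their method first learns a linear model of the whole state space, so it needs rank assumptions and few states. We ask whether the partition can be learned at a cost that does not depend on the states inside the blocks. Suppose the actions that define the partition change the state with probability at most $p$, and all other actions are arbitrary. For $p<1/2$, we learn the partition-level model at a polynomial rate that is independent of the number of states, with no rank assumption on the Hankel matrix. Under the best exploration policy, the minimax error after $N$ steps is $N^{-(1-2p)/(2-2p)+o(1)}$. Under uniform exploration with one such action, it is $N^{-\alpha}$ up to logarithms, where $2\alpha$ is an explicit harmonic measure. Neither exponent depends on the number of blocks or on the planning horizon. For $p\ge 1/2$, no guarantee independent of the number of states exists. For $p>1/2$, this remains true when the transition matrices of these actions are full-rank and well conditioned.

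## 1 Introduction

A robot that probes a lock may meet only a few kinds of response, although the mechanism has thousands of configurations. To set a goal such as "reach a configuration in which the handle tends to give," the robot needs to know which kinds of response exist and how its actions move the lock among them. It may have no use for the configurations themselves.

Shaw et al. [14] formalize this level of description for a Partially Observable Markov Decision Process (POMDP). They group states that have the same observation distributions under all full-rank actions, and they recover the likelihood of each group after any history. They also give an example in which the dynamics inside a group cannot be identified.

Their algorithm reaches this coarse model through a fine one. It factors a Hankel matrix whose rank must equal the number of states, and then inverts the learned transition matrices. They name the rank assumption and the restriction to small systems as the limitations of the approach. Since the output describes only a few blocks, we ask: *can the observability partition be learned without learning the states?*

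The answer depends on a parameter in their model of manipulation. There, an action has transition matrix $(1-p)I+pK$, and it is full-rank for deterministic $K$ whenever $p\ne 1/2,1$. We show that the two sides of $1/2$ behave very differently. Below it, the partition-level model can be learned at a polynomial rate however many states there are, and we determine the exponent. Above it, uniform exploration can require a number of steps exponential in the number of states, even with two blocks and a bounded inverse.

Our estimator undoes an action by repeating it and extrapolating the resulting likelihoods backward. Many actions must be undone at once, and we truncate all of these extrapolations jointly, so that the exponent is that of a single one. The lower bounds come from pairs of POMDPs in which hidden motion imitates sensor noise.

## 2 Problem Setting

We use the model of [14]. The sets $\mathcal S,\mathcal A,\mathcal O$ of states, actions and observations are finite, with $|\mathcal A|,|\mathcal O|\ge2$. Action $a$ has a row-stochastic transition matrix $T^a$. The diagonal matrix $O^{ao}$ holds the probabilities of emitting $o$ when leaving each state under $a$. Put $M^{ao}=O^{ao}T^a$. The norm $\|\cdot\|$ of a matrix is its largest absolute row sum, and that of a vector is Euclidean.

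Under uniformly random actions, the state follows $\bar T=|\mathcal A|^{-1}\sum_aT^a$. We assume that $\bar T$ has a unique stationary distribution $b$. The entries of the Hankel matrix are
$$\mathcal H(w)=b^\top M^{a_1o_1}\cdots M^{a_lo_l}\mathbf 1,\qquad w=(a_1,o_1)\cdots(a_l,o_l).$$
We allow an observation to be left unspecified, writing $M^{a*}=T^a$. We call such a word $w$ a *pattern* and write $|w|=l$.

Fix a known nonempty set $\mathcal G\subseteq\mathcal A$. The *signature* of a state $s$ is the vector $(O^{ao}_{ss})_{a\in\mathcal G,o\in\mathcal O}\in[0,1]^d$, where $d=|\mathcal G||\mathcal O|$. States with equal signatures form *blocks* $S_1,\dots,S_k$, with signatures $\theta_1,\dots,\theta_k$. When $\mathcal G$ is the set of full-rank actions, this is the full-rank observability partition of [14].

Let $\Pi_i$ be the diagonal indicator matrix of $S_i$. The *partition-level likelihoods* are
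$$b^\top\Pi_{i_0}M^{a_1o_1}\Pi_{i_1}\cdots M^{a_lo_l}\Pi_{i_l}\mathbf 1,\qquad a_1,\dots,a_l\in\mathcal A.\tag{1}$$
They give the joint law of the observations and the visited blocks under any action sequence. Summing over $i_0,\dots,i_{l-1}$ gives the quantities recovered in Theorem 1 of [14].

The agent sees one trajectory of $N$ steps, started from an arbitrary distribution. It must estimate the signatures and the likelihoods (1) up to a fixed horizon $l\le h$. Its *error* is $1$ if it reports the wrong number of blocks. Otherwise it is the largest absolute error in these numbers under the best relabeling of blocks, capped at $1$.

Small error suffices for specifying rewards after learning. For any reward in $[0,1]$ that depends on $h$ steps of blocks, actions and observations, the value of a policy started from $b$ is a combination of the numbers (1) with coefficients in $[0,1]$.

## 3 Reading the Partition from Hankel Entries

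### 3.1 Extended Words

An *extended word* is a product $W$ of factors $M^{ao}$ with $a\in\mathcal A$ and factors $O^{ao}$ with $a\in\mathcal G$. Its *value* is $b^\top W\mathbf 1\in[0,1]$. A factor $O^{ao}$ represents an observation that leaves the state undisturbed, which the agent may be unable to make.

These values determine the partition-level model. Let $\nu$ be the measure with mass $b(S_i)$ at $\theta_i$. Its moments are the values of words that contain only factors $O^{ao}$. Once the signatures are known, define
$$Q_i(\theta)=\prod_{j\ne i}\frac{\|\theta-\theta_j\|^2}{\|\theta_i-\theta_j\|^2}.\tag{2}$$
Substituting the commuting matrices $O^{ao}$ for the coordinates of $\theta$ turns $Q_i$ into $\Pi_i$. Hence (1) is a linear combination of values of extended words.

Together with the identity $O^{ao}=M^{ao}(T^a)^{-1}$ used in [14], this shows that identification needs no assumption on the rank of the Hankel matrix.

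**Proposition 1.** *Consider two POMDPs, possibly of different sizes, in which every $T^a$ with $a\in\mathcal G$ is invertible and every block has positive stationary mass. If their Hankel matrices agree, then their signatures and partition-level likelihoods agree up to relabeling.*

*Proof.* For $a\in\mathcal G$, the product of the two characteristic polynomials of $T^a$ has a nonzero constant term. By Cayley–Hamilton, one polynomial in $T^a=\sum_oM^{ao}$ equals $(T^a)^{-1}$ in both models. So the value of each extended word is the same combination of Hankel entries in both. The two finitely supported measures $\nu$ therefore have equal moments and coincide. Equation (2) then gives equality of (1). ∎

The polynomial in this proof has a degree that grows with the number of states. Our main task is to replace it by something that does not.

### 3.2 Assumptions

**Definition 1 (Gentle action).** An action $a$ is *$p$-gentle* if $T^a_{ss}\ge1-p$ for every state $s$. Equivalently, $T^a=qI+pK$ for a stochastic matrix $K$, where $q=1-p$.

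The `listen` action of Tiger and the `sense` action of Sense-Float-Reset [14] are gentle for every $p$. Positive $p$ allows a probe that sometimes disturbs the system in an arbitrary way.

Given $p\in(0,1)$, $\Delta\in(0,1]$ and an integer $\tau$, we consider the class of all POMDPs with the following properties.

1. Every action in $\mathcal G$ is $p$-gentle.
2. The blocks are visible: $b(S_i)\ge\Delta$, and $\|\theta_i-\theta_j\|\ge\Delta$ for $i\ne j$.
3. Exploration mixes: every row of $\bar T^{\tau}$ is within total variation distance $1/4$ of $b$.

There is no bound on $|\mathcal S|$, on the mass of individual states, or on the rank or singular values of the Hankel matrix.

Let $\mathcal R_N^{\rm unif}$ be the minimax expected error over this class under uniform exploration. Let $\mathcal R_N^{\rm any}$ be the minimax expected error when the agent may also choose its actions adaptively. For lower bounds, we call the class *rich* if
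$$\mathcal G\ne\mathcal A,\qquad \tau\ge2|\mathcal A|,\qquad\Delta\le p^2q/(200|\mathcal A|).$$
Positive constants $c,C$ may depend on $p,\Delta,\tau,h,|\mathcal A|,|\mathcal O|$, but never on $N$ or $|\mathcal S|$.

## 4 Computing the Partition-Level Model

**A running example.** The following relative of Sense-Float-Reset has states $0,\dots,L$. Given a probability vector $(f_1,\dots,f_{L+1})$, let
$$K_{0,m-1}=f_m,\qquad K_{i,i-1}=1\ \ (i\ge1),\qquad T=qI+pK.$$
Every action in $\mathcal G$ is a *probe* with transition matrix $T$. A probe emits `1` with probability $u$ when leaving state $0$, and emits `0` otherwise. Every other action is a *reset*, which emits `0` and draws the next state from the row $T_{0,:}$. This row is also the initial distribution. The blocks are $\{0\}$ and $\{1,\dots,L\}$.

After a reset or an observed `1`, the belief is $T_{0,:}$. The law of the data therefore depends only on the numbers $u\,(T^t)_{00}$ for $t\ge1$. The signature $u$ is the missing term $t=0$, so learning it is an extrapolation problem.

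### 4.1 Recovery at a Rate Independent of the Number of States

Let $0<p<1/2$ and $r>1$. Let $x<y$ be the roots of $q(1-z)^2=(r-1)(z-q)$, and define
$$\rho=\frac{r(1-x)}{x(r-x)},\qquad B=\frac{\sqrt r}{x},\qquad \alpha(p,r)=\frac{\log(1/\rho)}{2\log(B/\rho)}.\tag{3}$$

The eigenvalues of a $p$-gentle action lie in the disk $E=\{z:|z-q|\le p\}$. The number $2\alpha(p,r)$ is the probability that planar Brownian motion started at $0$ reaches the circle $|z|=\sqrt r$ before it reaches $E$ (Appendix A.1).

**Theorem 1 (Uniform exploration).** *Let $0<p<1/2$. For all large $N$,*
$$\mathcal R_N^{\rm unif}\le C\,N^{-\alpha(p,|\mathcal A|)}(\log N)^C.$$
*If the class is rich, then also*
$$\mathcal R_N^{\rm unif}\ge c\,N^{-\alpha(p,|\mathcal A|/|\mathcal G|)}(\log N)^{-2}.$$
*In particular, the exponents agree when $|\mathcal G|=1$.*

**Theorem 2 (Optimal exploration).** *Let $0<p<1/2$ and $\alpha^*(p)=\frac{1-2p}{2-2p}$. For every $\varepsilon>0$ and all large $N$,*
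$$\mathcal R_N^{\rm any}\le N^{-\alpha^*(p)+\varepsilon}.$$
*If the class is rich, then also $\mathcal R_N^{\rm any}\ge c\,N^{-\alpha^*(p)}(\log N)^{-2}$.*

The function $\alpha(p,r)$ is strictly decreasing in $r$ and tends to $\alpha^*(p)$ as $r\downarrow1$. Uniform exploration is therefore polynomially suboptimal in every rich class. The table evaluates the exponents for one gentle action.

| Exploration | $p=0.01$ | $p=0.1$ | $p=0.25$ | $p=0.4$ |
|---|---|---|---|---|
| Optimal | 0.49 | 0.44 | 0.33 | 0.17 |
| Uniform, two actions | 0.46 | 0.40 | 0.29 | 0.14 |
| Uniform, three actions | 0.44 | 0.37 | 0.26 | 0.12 |

### 4.2 Undoing Gentle Actions

Define
$$\phi(z)=\frac{1-z/x}{1-z/y},\qquad \psi_m(z)=\frac{1-\phi(z)}{z}\,\phi(z)^m=\sum_{t\ge0}\psi_{m,t}z^t.$$
The modulus of $\phi$ is $\rho<1$ on the boundary of $E$ and $B>1$ on the circle $|z|=\sqrt r$. For every gentle action, $(T^a)^{-1}=\sum_m\psi_m(T^a)$.

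Consider an extended word $W$ whose factors of the second kind are $O^{a_1o_1},\dots,O^{a_jo_j}$. For $\mathbf t\in\mathbb Z_{\ge0}^j$, form the pattern $w_{\mathbf t}$ by replacing the $i$th such factor by $(a_i,o_i)(a_i,*)^{t_i}$, and each factor $M^{ao}$ by $(a,o)$. Given estimates $\hat{\mathcal H}$ of the pattern likelihoods, we estimate the value of $W$ by
$$\sum_{m_1+\dots+m_j\le n}\ \sum_{\mathbf t}\psi_{m_1,t_1}\cdots\psi_{m_j,t_j}\,\hat{\mathcal H}(w_{\mathbf t}),\qquad n=\Big\lceil\frac{\log N}{2\log(B/\rho)}\Big\rceil.\tag{4}$$

We truncate the *sum* of the indices $m_i$, as in Smolyak's sparse grids [15]. Truncating each index separately would give a noise bound of about $B^{jn}$. Joint truncation gives about $B^n$, with essentially the same bias. This is why the number of blocks and the horizon do not affect the exponent.

**Lemma 1.** *Fix $0<p<1/2$, $r>1$ and $J\ge1$. Suppose that, for some $D\ge1$,*
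$$\big(\mathbb E|\hat{\mathcal H}(w)-\mathcal H(w)|^2\big)^{1/2}\le D\,(|w|+1)\,r^{|w|/2}N^{-1/2}\tag{5}$$
*for every pattern whose actions form at most $J$ constant runs. Then, for every extended word with at most $J$ factors, the estimate (4) has root mean square error at most $CDN^{-\alpha(p,r)}(\log N)^{3J}$. Here $C$ depends only on $p,r,J$.*

If $|w|>\log N/\log r$, the estimate $\hat{\mathcal H}(w)=0$ satisfies (5). We always make this choice, so only polylogarithmically many patterns need to be counted.

### 4.3 Recovering Signatures and Partition-Level Likelihoods

Let $k_0=\lfloor1/\Delta\rfloor$. Let $\mathcal N$ be the compact set of finitely supported probability measures on $[0,1]^d$ whose atoms have mass at least $\Delta$ and are at least $\Delta$ apart. The next lemma is a standard kind of moment comparison; see, for example, [18].

**Lemma 2.** *There is $\epsilon_0=\epsilon_0(\Delta,d)>0$ with the following property. If the moments of $\nu,\nu'\in\mathcal N$ of degree at most $2k_0$ agree within $\epsilon\le\epsilon_0$, then their atoms can be matched bijectively within distance $C\epsilon$.*

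**Summary.** The algorithm has three steps.

1. Use (4) to estimate all extended words with at most $J=2k_0(h+1)+h$ factors.
2. Choose $\hat\nu\in\mathcal N$ to minimize the largest deviation from the estimated moments of degree at most $2k_0$. Report its atoms as the signatures.
3. Form the polynomials (2) from these atoms, expand (1) into extended words, and substitute the estimates.

No step estimates the number of states or factors a matrix.

## 5 On the Necessity of the Rates and of the Threshold

All of our lower bounds for $p\neq1/2$ use the running example. Call the start of the trajectory, a reset, or an observed `1` a *renewal*. A probe has *age* $t$ if it is the $t$th step since the last renewal. For a sequence $\delta$, define its binomial transform by
$$\tilde\delta_t=\sum_{m=0}^t\binom tm p^mq^{t-m}\delta_m.$$

**Lemma 3.** *Let $0<p<1$ and $L\ge2$, and let the class be rich. Suppose the real numbers $\delta_0,\dots,\delta_L$ satisfy $(m+1)^2|\delta_m|\le10^{-5}p^2$. Put $\beta_t=\max_{1\le j\le t}(j+1)^2|\tilde\delta_j|$. Then the class contains two instances of the running example, each with $L+1$ states, such that:*

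1. *Their emission probabilities satisfy $u'-u=\delta_0$.*
2. *At a probe of age $t\le L$, the Kullback–Leibler divergence between their conditional observation laws is at most $C\beta_t^2/(t+1)^2$.*
3. *If $p<1/2$, or if $p>1/2$ and $L$ is large, both satisfy the ergodicity and rank assumptions of [14]. Their full-rank actions are exactly the probes, and $\|T^{-1}\|\le6/|1-2p|$.*

A lower bound thus requires a small sequence $\delta$ whose binomial transform is concentrated at $t=0$. For $p<1/2$, we construct such sequences by contour integration (Appendix A.6). The examples for Theorem 1 have two blocks and only $O(\log N)$ states.

For $p>1/2$, the decaying sequence $(-q/p)^m$ has a transform that vanishes at every $t\ge1$. This gives the threshold.

**Theorem 3.** *Let $1/2\le p<1$ and let the class be rich. Then $\mathcal R_N^{\rm any}\ge c$ for all $N$.*

*If $p>1/2$, then for every large $L$ there are two POMDPs with $L+1$ states and property 3 of Lemma 3 for which the following holds. Any estimator given $N\le\frac12(|\mathcal A|/|\mathcal G|)^{L+1}$ steps of uniform exploration has expected error at least $c$ on one of them.*

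The lower bounds on $\mathcal R_N^{\rm unif}$ and $\mathcal R_N^{\rm any}$ for $p\ne1/2$ also hold if $K$ must be deterministic, as in the manipulation model of [14]. Add to the state a tape of $N$ independent samples from $K_{0,:}$, drawn at the start and at each reset. Let each jump from $0$ read the next entry, cyclically. This makes $K$ deterministic and preserves the law of the data, the signatures and membership in the class.

## 6 Related Work

The partition, the identity $O^{ao}=M^{ao}(T^a)^{-1}$ and the model of actions that may fail are taken from Shaw et al. [14], whose guarantee concerns infinite data. Finite-sample recovery of POMDP parameters is available through tensor methods [3, 6]. Zhang et al. [19] recently obtained it from likelihood bounds, including for POMDPs with more states than observations. These guarantees depend on the number of states and on singular values of the model. They recover individual states, which is impossible in our class.

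For hidden Markov models, Alexandrovich et al. [2] prove identifiability from full-rank ergodic transitions and distinct emissions. Abraham et al. [1] find minimax rates for two states. Aliasing is studied by Ito et al. [8] and by Weiss and Nadler [17]. Pham et al. [12] bound errors in aggregated state-sequence probabilities for Gaussian models with a bounded number of states. When mixtures of the emission family are identifiable, the emissions can be learned before the dynamics [9, 17]. A translation structure can play a similar role [5]. Neither route applies to unrestricted discrete emissions, where one observation reveals only the average signature.

Separating measurement noise from real change by comparing several time lags is an old idea [7]. Harmonic measure classically governs the stability of analytic continuation; see Trefethen [16]. The closest methods to ours are those developed for lossy population recovery by Moitra and Saks [11], Polyanskiy et al. [13] and De et al. [4]. From that work we take the analysis of a binomial transform on nested disks. Our test function for Theorem 2 follows the tangent-disk geometry of [13]. Population recovery estimates a linear functional of a mixture from independent samples. Here several noncommuting unknown operators must be inverted together, and the lower bounds must be realized by the trajectories of valid POMDPs.

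## 7 Conclusion and Future Work

The partition defined by $p$-gentle actions can be learned at a cost independent of the number of states exactly when $p<1/2$, in every rich class. In this range we determined the exponent for optimal exploration, and for uniform exploration with one gentle action.

Several questions remain open. Under uniform exploration with several gentle actions, the two exponents in Theorem 1 differ. The lower bound is sharp if those actions share an observation matrix (Appendix A.4), but we do not know the general answer. Our lower bounds use a reset and do not cover $\mathcal G=\mathcal A$. Our constants grow at least exponentially with $1/\Delta$ and the horizon, and we have not tested the estimator experimentally. Finally, the gentle actions may define a coarser partition than all full-rank actions do. Theorem 3 shows that using the remaining actions requires more than a bound on their inverses.

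## A Appendix: Omitted Proofs

### A.1 Properties of $\phi$ and $\alpha$

The monic quadratic $(1-z)^2-(r-1)(z-q)/q$ equals $r$ at $0$, equals $p^2$ at $q$, and is negative at $1$. Hence
$$q<x<1,\qquad xy=r,\qquad (x-q)(y-q)=p^2.$$
So $x$ and $y$ are inverse points with respect to both $\partial E$ and the circle $|z|=\sqrt r$. It follows that $|\phi|$ is constant on each circle. Evaluating at $1$ and at $\sqrt r$ gives the constants $\rho$ and $B>1$.

Since $\phi(x)=0$, the Möbius map $\phi$ sends $E$ onto the disk of radius $\rho$. For $p<1/2$ we have $0\notin E$, and $\phi(0)=1$, so $\rho<1$.

The function $\log|\phi|$ is harmonic between the circles. If $\omega$ is the probability of reaching the outer circle first from $0$, then $0=\omega\log B+(1-\omega)\log\rho$. Thus $\omega=2\alpha(p,r)$, which is strictly decreasing in $r$.

As $r\downarrow1$, the number $\epsilon=1-x$ tends to $0$, and $r-1=q\epsilon^2/(p-\epsilon)$. Therefore
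$$\log B=\epsilon+O(\epsilon^2),\qquad \log\frac1\rho=\log\Big[\frac xr\Big(1+\frac{r-1}\epsilon\Big)\Big]=\Big(\frac qp-1\Big)\epsilon+O(\epsilon^2).$$
Hence $\alpha(p,r)\to(q-p)/(2q)=\alpha^*(p)$.

### A.2 Proof of Lemma 1

Let $\Phi(\zeta)=\sum_t\Phi_t\zeta^t$ be analytic near the closed unit disk. Cauchy–Schwarz and Parseval give, for $i=0,1$,
$$\sum_t(t+1)^i|\Phi_t|\le C\max_{0\le l\le i+1}\ \max_{|\zeta|=1}|\Phi^{(l)}(\zeta)|.$$
The only pole of $\psi_m$ is $y>r$. Apply the inequality to $\psi_m(q+p\zeta)$ with $i=0$, and substitute the stochastic matrix $K$ for $\zeta$. Then apply it to $\psi_m(\sqrt r\zeta)$ with $i=1$. Each derivative costs a factor $C(m+1)$, so
$$\|\psi_m(T^a)\|\le C(m+1)\rho^m,\qquad \sum_t(t+1)r^{t/2}|\psi_{m,t}|\le C(m+1)^2B^m.\tag{6}$$
The same argument gives $\phi(T^a)^l\to0$. Since $T^a\sum_{m<l}\psi_m(T^a)=I-\phi(T^a)^l$, we obtain $O^{ao}=M^{ao}\sum_m\psi_m(T^a)$.

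Substitute this identity in $W$. The value of $W$ becomes $\sum_{\mathbf m}F_{\mathbf m}$, where
$$F_{\mathbf m}=\sum_{\mathbf t}\psi_{m_1,t_1}\cdots\psi_{m_j,t_j}\mathcal H(w_{\mathbf t}).$$
Every $M^{ao}$ has norm at most $1$. The first bound in (6) therefore gives $|F_{\mathbf m}|\le C\prod_i(m_i+1)\rho^{m_i}$. The terms omitted from (4) sum in absolute value to at most
$$C\sum_{l>n}(l+1)^{2J}\rho^l\le C(n+1)^{2J}\rho^n.$$

For the retained terms, use $|w_{\mathbf t}|\le J+\sum_it_i$ and $|w_{\mathbf t}|+1\le(J+1)\prod_i(t_i+1)$. By Minkowski's inequality, (5) and the second bound in (6), the estimate of $F_{\mathbf m}$ has root mean square error at most $CDN^{-1/2}\prod_i(m_i+1)^2B^{m_i}$. These errors sum to at most $CDN^{-1/2}(n+1)^{3J}B^n$.

Our choice of $n$ gives $\rho^n\le N^{-\alpha(p,r)}$ and $N^{-1/2}B^n\le(B/\rho)\rho^n$. The lemma follows. ∎

### A.3 Proof of Lemma 2

Write $\theta_i$ and $\theta_j'$ for the atoms. The polynomial $Q(\theta)=\prod_i\|\theta-\theta_i\|^2$ is nonnegative, has degree at most $2k_0$, and has bounded coefficients. It integrates to zero under $\nu$, so $Q(\theta'_j)\le C\epsilon$ for each $j$.

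All the $\theta_i$ except the nearest one are at distance at least $\Delta/2$ from $\theta_j'$. Hence the nearest is within $C\sqrt\epsilon$. The same holds with the measures exchanged. For small $\epsilon$, separation makes this matching a bijection, and we label the atoms accordingly.

With $Q_i$ as in (2), we now have $Q_i(\theta'_j)\le C\epsilon$ for $j\ne i$, and $Q_i(\theta'_i)\ge1/2$. The vector polynomial $Q_i(\theta)(\theta-\theta_i)$ integrates to zero under $\nu$, and so to $O(\epsilon)$ under $\nu'$. The atoms $\theta_j'$ with $j\ne i$ contribute $O(\epsilon)$. Therefore $(\Delta/2)\|\theta'_i-\theta_i\|\le C\epsilon$. ∎

### A.4 Proof of the Upper Bounds in Theorems 1 and 2

Let $\epsilon$ be the largest error in step 1 of the algorithm. Since $\nu\in\mathcal N$, the moments of $\hat\nu$ and $\nu$ agree within $2\epsilon$. If $2\epsilon\le\epsilon_0$, Lemma 2 gives the right number of blocks and signature errors $O(\epsilon)$. The coefficients of (2) are then bounded and accurate to $O(\epsilon)$, so the estimates of (1) are accurate to $O(\epsilon)$. If $2\epsilon>\epsilon_0$, the error is at most $1\le2\epsilon/\epsilon_0$.

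The error is thus always at most $C\epsilon$. Step 1 involves a bounded number of words, so by Lemma 1 it remains to verify (5) for $1\le|w|\le\log N/\log r$. We use the standard consequence of assumption 3 that every row of $\bar T^t$ is within total variation distance $2^{-\lfloor t/\tau\rfloor}$ of $b$ [10, Section 4.5].

**Uniform exploration.** Take $r=|\mathcal A|$, $l=|w|$ and $N'=N-l+1\ge N/2$. Let $X_i$ indicate that the window starting at step $i$ matches $w$. Set
$$\hat{\mathcal H}(w)=\frac{r^l}{N'}\sum_{i=1}^{N'}X_i,\qquad Y_i=r^lX_i-\mathcal H(w).$$
The conditional mean of $r^lX_i$, given the past and the state at step $i$, is a function of that state. It takes values in $[0,1]$ and has mean $\mathcal H(w)$ under $b$. Hence $\mathbb E|Y_i|\le2$ and $\mathbb EY_i^2\le2r^l$.

For overlapping windows, Cauchy–Schwarz gives $|\mathbb EY_iY_j|\le2r^l$. For $j=i+l+t$ with $t\ge0$, condition on the past and the state at step $i+l$. This gives $|\mathbb EY_iY_j|\le2\cdot2^{-\lfloor t/\tau\rfloor}$. Thus
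$$\mathbb E\Big(\sum_iY_i\Big)^2\le N'(4lr^l+8\tau),$$
and (5) holds with $D=5\sqrt\tau$. This proves the upper bound in Theorem 1.

**Chosen exploration.** By Appendix A.1, we can fix $r>1$ with $\alpha(p,r)>\alpha^*(p)-\varepsilon/2$. Constants in this paragraph may depend on $r$. There are $O((\log N)^J)$ action sequences with at most $J$ runs and length at most $\log N/\log r$. A *trial* consists of $\tau\lceil\log_2N\rceil$ uniform actions followed by one such sequence. In $N$ steps, each sequence can be tried $N'\ge cN/(\log N)^{J+1}$ times.

Given the past, a trial of the actions of $w$ matches $w$ with probability within $1/N$ of $\mathcal H(w)$. The error of the empirical frequency is therefore an average of $N'$ martingale differences bounded by $1$, plus a term of size at most $1/N$. So (5) holds with $D=C(\log N)^{(J+1)/2}$. This proves the upper bound in Theorem 2. ∎

*Remark.* Suppose $\mathcal G\ne\mathcal A$ and all gentle actions share an observation matrix. Then "a uniformly random action in $\mathcal G$" is itself a gentle action with that observation matrix, and it can be used for every factor $O^{ao}$. Put $r=|\mathcal A|/|\mathcal G|$. Uniform exploration meets the action constraints of a resulting pattern of length $l$ with a known probability of at least $|\mathcal A|^{-J}r^{-l}$. Normalizing by this probability, the calculation above gives (5) for this $r$. The exponent then matches the lower bound of Theorem 1.

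### A.5 Proof of Lemma 3

**Two estimates for sequences.** Regard a sequence $(\xi_0,\dots,\xi_L)$ as a power series modulo $z^{L+1}$, with norm
$$\|\xi\|_*=7\max_m(m+1)^2|\xi_m|.$$
This norm is submultiplicative, because
$$\sum_{j=0}^m\frac1{(j+1)^2(m-j+1)^2}=\frac1{(m+2)^2}\sum_{j=0}^m\Big(\frac1{j+1}+\frac1{m-j+1}\Big)^2\le\frac7{(m+1)^2}.$$
For series without constant term, let $\iota(\xi)=\xi/(1+\xi)$. Expanding the geometric series gives
$$\|\iota(\xi)-\iota(\xi')\|_*\le4\|\xi-\xi'\|_*\qquad\text{if }\|\xi\|_*,\|\xi'\|_*\le\tfrac12.\tag{7}$$
If $X$ is binomial with parameters $t,p$, then
$$\mathbb E\frac1{(X+1)^2}\le\mathbb E\frac2{(X+1)(X+2)}\le\frac2{p^2(t+1)(t+2)}.$$
Consequently,
$$\|\tilde\xi\|_*\le2p^{-2}\|\xi\|_*.\tag{8}$$

**The two models.** Set $u=p^2/100$, $f_0=0$, and $f_m=1/(28(m+1)^2)$ for $1\le m\le L$. Let $v=1/(1-f)$. Then $\|f\|_*=1/4$, $\|v-1\|_*\le1/3$ and $\|v\|_*=7$. Define
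$$u'=u+\delta_0,\qquad v'=(uv+\delta)/u',\qquad f'=\iota(v'-1).$$
This gives property 1 and $v_0'=1$. Since $\|\delta\|_*\le u/100$,
$$\|v'-v\|_*=\|\delta-\delta_0v\|_*/u'\le2\|\delta\|_*/u'<1/32.$$
As $f=\iota(v-1)$, inequality (7) gives $\|f'-f\|_*\le1/8$. Hence $f_m/2\le f'_m\le3f_m/2$ for $1\le m\le L$. Both sequences sum to less than $1/20$. Complete them to probability vectors with last entries $f_{L+1},f'_{L+1}\ge19/20$. The pairs $(f,u)$ and $(f',u')$ define the two models.

There is at least one reset, so $\bar T\ge|\mathcal A|^{-1}\mathbf 1T_{0,:}$ entrywise. The distance to stationarity after $t$ steps is therefore at most $(1-1/|\mathcal A|)^t$. The two blocks have stationary masses at least $q/|\mathcal A|$ and $p/(2|\mathcal A|)$, and their signatures are at least $u/2$ apart. Both models belong to every rich class.

**Property 2.** The first return time of $K$ to $0$ has law $f$. So $(K^m)_{00}=v_m$ and $(T^t)_{00}=\tilde v_t$ for $m,t\le L$. The same holds in the primed model.

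Consider repeated probes after a renewal. Let $V_t=u\tilde v_t$ be the probability of a `1` at step $t\ge1$, and let $g_t$ be the probability that the first `1` occurs there. Put $V_0=g_0=0$. The renewal equation $V=g+gV$ gives $g=\iota(V)$, and likewise $g'=\iota(V')$. Since $u'v'-uv=\delta$,
$$V'_t-V_t=\tilde\delta_t\qquad(1\le t\le L).$$
By (8), $\|V\|_*,\|V'\|_*<1/4$. Applying (7) modulo $z^{t+1}$ gives
$$g_j,g_j'\le\frac1{7(j+1)^2},\qquad|g_j-g'_j|\le\frac{4\beta_t}{(j+1)^2}\qquad(1\le j\le t).\tag{9}$$

We also need a lower bound on $g'_t$. We have $g_1'\ge u'q$. For $2\le t\le L$ and $1\le j\le t-1$, the state at the first probe is $j$ with probability $pf'_{j+1}\ge pf_t/2$. From there, it first equals $0$ at step $t$ if exactly $j$ of the next $t-1$ transitions move and the last of them moves. These conditional probabilities sum over $j$ to $p$. Therefore $g'_t\ge u'p^2f_t/2$. In all cases, $g_t'\ge c/(t+1)^2$.

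At age $t$, the conditional probability of a `1` is $\mu_t=g_t/(1-\sum_{j<t}g_j)$, and similarly for $\mu'_t$. By (9) and the lower bound,
$$\frac c{(t+1)^2}\le\mu'_t\le\frac12,\qquad|\mu_t-\mu'_t|\le\frac{C\beta_t}{(t+1)^2}.$$
The divergence is at most $(\mu_t-\mu_t')^2/(\mu_t'(1-\mu_t'))$, which proves property 2.

**Property 3.** We argue for either model and omit primes. For $p<1/2$, the Neumann series gives $\|T^{-1}\|\le1/(q-p)$.

For $p>1/2$, put $\gamma=q/p<1$, and suppose every entry of $T\xi$ has modulus at most $1$. Rows $L,\dots,1$ give $|\xi_i|\le\gamma^{L-i}|\xi_L|+1/(2p-1)$. Row $0$ then gives
$$\Big(\frac{19}{20}-\frac1{20}-\gamma^{L+1}\Big)|\xi_L|\le\frac1p+\frac{21/20}{2p-1}.$$
Once $\gamma^{L+1}\le2/5$, all entries of $\xi$ have modulus at most $6/(2p-1)$. So $T$ is invertible with the stated bound. The resets have rank one, and $\bar T$ is positive, which gives ergodicity.

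The rank assumptions of [14] ask that the forward vectors $b^\top M^{a_1o_1}\cdots M^{a_lo_l}$ and the backward vectors $M^{a_1o_1}\cdots M^{a_lo_l}\mathbf 1$ each span $\mathbb R^{L+1}$. Let $\mathbf e_i$ be the standard basis vectors. The two spans contain all $\mathbf e_0^\top K^mT$ and all $K^m\mathbf e_0$, respectively. For $0\le m\le L$, the vectors $K^m\mathbf e_0$ form a triangular basis. The vectors $\mathbf e_0^\top K^m=\mathbf e_{L-m}^\top K^L$ also form a basis, since $\det K=\pm f_{L+1}\ne0$. As $T$ is invertible, both spans are full. ∎

### A.6 Proof of the Lower Bounds in Theorems 1 and 2

An estimate cannot have error below $|\delta_0|/2$ for both models of Lemma 3. Otherwise, for a fixed probe, its largest reported probability of a `1` would be that close to both $u$ and $u'$. So if the two laws of the data are within total variation distance $1/2$, the expected error is at least $|\delta_0|/8$ in one model. This is Le Cam's two-point argument.

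Let $R\ge1$. Let $\kappa$ be analytic between $\partial E$ and the circle $|z|=R$, and continuous on the closure of this region. Suppose $\kappa(0)=1$ and $\kappa(\bar z)=\overline{\kappa(z)}$. For $\sigma>0$, define the real numbers
$$\delta_m=-\frac\sigma{2\pi i}\oint_{\partial E}\Big(\frac{z-q}p\Big)^m\kappa(z)\frac{dz}z.\tag{10}$$
The binomial transform replaces $((z-q)/p)^m$ by $z^t$. Moving the contour across $0$ gives
$$\tilde\delta_t=\sigma\,\mathbb 1\{t=0\}-\frac\sigma{2\pi i}\oint_{|z|=R}z^t\kappa(z)\frac{dz}z.\tag{11}$$
Note that $\tilde\delta_0=\delta_0$.

**Uniform exploration.** Put $r=|\mathcal A|/|\mathcal G|$, $R=\sqrt r$ and $L=\lceil\log(4N)/\log r\rceil$. Take $n$ as in (4), and set
$$\kappa=\phi^{-n},\qquad\sigma=c_1\rho^n/L^2.$$
The pole of $\kappa$ is $x$, which lies inside $E$. By (10), $|\delta_m|\le\sigma\rho^{-n}p/(1-2p)$. So Lemma 3 applies if $c_1$ is a small constant. By (11), for large $N$,
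$$\delta_0\ge\sigma(1-B^{-n})\ge\sigma/2,\qquad\beta_t\le(t+1)^2\sigma B^{-n}r^{t/2}.$$

A given step is a probe of age $t$ with probability at most $r^{-t}$, since this requires $t$ consecutive probes. Stop the data just before the first observation of age $L+1$. This stop occurs with probability at most $Nr^{-L-1}\le1/4$. By the chain rule and Lemma 3, the divergence between the stopped laws is at most
$$CN\sum_{t=1}^Lr^{-t}(t+1)^2\sigma^2B^{-2n}r^t\le\frac{CN(\rho/B)^{2n}}L\le\frac CL.$$
By Pinsker's inequality, the full laws are within total variation distance $1/4+\sqrt{C/L}\le1/2$ for large $N$. Finally, $\rho^n\ge\rho N^{-\alpha(p,r)}$, so $\delta_0\ge cN^{-\alpha(p,r)}(\log N)^{-2}$.

**Arbitrary exploration.** Put $R=1$, $L=N$ and $\lambda=(p/q)\log N$. Set
$$\kappa(z)=(1-z)^5\exp\Big(\frac{\lambda z}{1-z}\Big),\qquad\sigma=c_1\lambda^{-2}e^{-\lambda(1-2p)/(2p)}=c_1\lambda^{-2}N^{-\alpha^*(p)}.$$
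Away from $z=1$, the real part of $z/(1-z)$ equals $-1/2$ on the unit circle and $(1-2p)/(2p)$ on $\partial E$. It lies between these values in the region between the circles. So $\kappa$ extends continuously by $0$ to the point of tangency $z=1$. Equation (11) follows by removing a small disk around that point and letting its radius tend to zero.

The factor $(1-z)^5$ makes $\kappa$ twice continuously differentiable along each circle. For $\lambda\ge1$, its derivatives of order at most two are bounded by $C\lambda^2e^{\lambda(1-2p)/(2p)}$ on $\partial E$, and by $C\lambda^2e^{-\lambda/2}$ on the unit circle. The integrals in (10) and (11) are Fourier coefficients, so two integrations by parts give
$$(m+1)^2|\delta_m|\le Cc_1,\qquad(t+1)^2\big|\tilde\delta_t-\sigma\mathbb 1\{t=0\}\big|\le C\sigma\lambda^2e^{-\lambda/2}=Cc_1N^{-1/2}.$$
Thus Lemma 3 applies for small $c_1$, with $\beta_t\le Cc_1N^{-1/2}$. Since $\lambda^2e^{-\lambda/2}\to0$, we also have $\delta_0\ge\sigma/2$ for large $N$.

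No age exceeds $L=N$. The agent uses the same rule for choosing actions in both models, so its choices add no divergence. By the chain rule, the total divergence is at most $Cc_1^2$. For small $c_1$, Pinsker's inequality bounds the total variation distance by $1/2$. The expected error is therefore at least $\sigma/16\ge cN^{-\alpha^*(p)}(\log N)^{-2}$ in one model. ∎

### A.7 Proof of Theorem 3

For $p=1/2$, take two states, a uniform initial distribution, and uniform transitions under every action. In one model, the states emit `1` with probabilities $0$ and $1$. In the other, they emit it with probabilities $1/4$ and $3/4$. Both models belong to the class, and both produce independent fair bits under any policy. Their signatures differ by $1/4$, so $\mathcal R_N^{\rm any}\ge c$.

For $p>1/2$, take $\delta_m=\sigma(-q/p)^m$. Since $q/p<1$, there is a constant $\sigma=\sigma(p)>0$ for which Lemma 3 applies for every $L$. We have $\tilde\delta_t=\sigma(q-q)^t=0$ for $t\ge1$. The conditional observation laws of the two models therefore agree at every age up to $L$, while $u'-u=\sigma$.

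Taking $L\ge N$ makes the laws of the data identical under every policy, so $\mathcal R_N^{\rm any}\ge\sigma/8$. For fixed $L$ and uniform exploration, the total variation distance is at most the probability of a probe of age $L+1$. This is at most $N(|\mathcal G|/|\mathcal A|)^{L+1}\le1/2$ in the stated range of $N$. The two-point argument of Appendix A.6 completes the proof. ∎
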